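\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{A high-dimensional model where one PCA spike unlocks an extensive dictionary of dependent latents from linearly many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering order $d$ hidden directions from $O(d)$ samples in dimension $d$ is believed to be computationally hard when the latent coefficients are dense and independent. In natural signals, the latents are often uncorrelated but have dependent magnitudes. For two latents, recent work showed that dependence can expose a direction that PCA misses, provided one latent predicts the mean of the other.

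We prove that dependence between magnitudes lets a single visible direction expose a whole dictionary. We assume sub-Gaussian data and an incoherent dictionary of bounded norm, which may be overcomplete. The fourth cumulants of the latents are supported on pairs, and form a weighted graph with bounded row sums and no approximate local symmetry. Given one direction, which a PCA spike can supply, a polynomial-time algorithm recovers from $O(d)$ samples every direction connected to it by edges of constant weight. It knows neither the graph nor the latent law, and its error does not grow with the number of latents or the diameter of the graph.

We also prove a converse for random orthogonal dictionaries, isotropic Gaussian noise and symmetric latents with summable cumulants. If the covariance is isotropic, then at any fixed ratio of samples to dimension, no polynomial of degree $d^{c}$ strongly separates the data from a spherically symmetric distribution. In an explicit model, adding variance to one latent turns this situation into efficient recovery of all $d$ directions.
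\end{abstract}

\section{Introduction}

Spiked models describe how a learner finds a few hidden directions when the number of samples $n$ is proportional to the dimension $d$. A useful representation, however, often contains a number of features comparable to $d$, and for such dictionaries the outlook is poor. In independent component analysis (ICA), order $d$ samples suffice statistically, while low-degree methods need order $d^2$ in the worst case, up to logarithms \cite{AY}. Statistical physics likewise predicts a hard phase for matrix factorization at extensive rank \cite{BCKO}. Known routes to nearly linear sample complexity use very sparse coefficients \cite{SWW} or data from several environments \cite{Bi}.

Conde Mendes et al.\ \cite{source}, building on \cite{BG,SBGG}, identified another resource: dependence between the latents. Their spiked cumulant model has a latent $\lambda$ that PCA sees and an uncorrelated latent $\nu$ that it does not. Suppose that $\E[\lambda^k\nu]\ne0$ for some $k$, that is, the \emph{correlation exponent} is finite. Their state evolution analysis then gives recovery of both directions from $O(d)$ samples, and they show when a one-neuron autoencoder finds both. They leave open the case of dependent latents with infinite exponent, such as $\nu=|\lambda|\xi$ with a random sign $\xi$. This kind of dependence, through magnitudes only, is typical of filter responses to natural images and sounds \cite{SS}.

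We ask how far dependence can carry a learner. If the first direction exposes a second, the second might expose a third, and so on through the dictionary. Staircase results for multi-index models \cite{Troiani,DLB,LM} iterate such steps, but in a latent space of fixed dimension. Here there may be $d$ consecutive steps, all of which must reuse the same $O(d)$ samples. Losing a constant factor in accuracy at each step would make the sample complexity exponential in $d$. We show that this loss can be avoided.

\paragraph{The dependent dictionary model.}
We observe $n$ independent copies $x_1,\dots,x_n$ of
\begin{equation}\label{eq:model}
x=\sum_{i=1}^p s_i a_i+z=As+z\in\R^d .
\end{equation}
The \emph{atoms} $a_i$ are unknown unit vectors. The latent vector $s$ is centered, with unknown law. The noise $z$ is an independent centered Gaussian vector with unknown covariance. The spiked cumulant model, including its whitening, is a case of \eqref{eq:model} with $p=2$.

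We write $\kappa$ for joint cumulants. We call the latents \emph{paired} if $\kappa(s_i,s_j,s_k,s_l)=0$ unless the four indices split into two equal pairs. This holds whenever $\E[s_i\mid (s_j)_{j\ne i}]=0$ for all $i$, in which case every correlation exponent is infinite.

\begin{definition}[Dependence graph]
Let $K_{ii}=\kappa(s_i,s_i,s_i,s_i)$ and $K_{ij}=3\kappa(s_i,s_i,s_j,s_j)$ for $i\ne j$. Given $\gamma\in(0,1]$, the \emph{dependence graph} joins $i\ne j$ when $|K_{ij}|\ge\gamma$.
\end{definition}

For uncorrelated latents, $K_{ij}=3\Cov(s_i^2,s_j^2)$. The first result, Theorem~\ref{thm:main}, assumes sub-Gaussian data, paired latents, an incoherent dictionary of bounded norm, and a matrix $K$ with bounded row sums and no approximate symmetry on four or fewer indices.

\begin{center}\bf
Under these assumptions, one visible atom and $O(d)$ samples suffice\\ to recover its whole connected component in polynomial time.
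\end{center}

Two mechanisms keep the error from growing. The error in a known atom affects the subspace in which we search for its neighbours only at second order. Within that subspace, atoms can be recognized intrinsically, as the mirror symmetries of the fourth cumulant.

\paragraph{The role of the spike.}
The second result, Theorem~\ref{thm:lower}, concerns random orthogonal dictionaries with isotropic noise, and symmetric latents with summable cumulants. It allows all $d$ latents to be non-Gaussian and dependent.

\begin{center}\bf
In this setting, if the covariance is isotropic, then no polynomial of degree $d^c$\\ strongly separates $O(d)$ samples from spherically symmetric data.
\end{center}

Section~\ref{sec:example} combines the two results in an explicit model on a bounded-degree graph. The component that contains the spike is recovered, and the other components remain invisible to low-degree polynomials.

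\paragraph{Earlier work and borrowed ideas.}
Source separation with dependent variances was studied in fixed dimension in \cite{HHI,HH,KM}. Diagonalizing slices of the fourth cumulant goes back to \cite{CS}, and reweighted PCA is used in \cite{GVX,TV}. Using recovered directions to find further ones is the idea of \cite{Troiani,DLB}. Recovery that spreads from a small seed is reminiscent of spatial coupling \cite{KMSSZ}, although there the coupling is designed into the measurements. Low-degree bounds for a single cumulant spike appear in \cite{SBGG}. Our lower bound starts from the Jensen argument of \cite{SW}, as adapted to non-Gaussian null models in \cite{RSWY}, and expands over samples as in \cite{BBHLS}. To our knowledge, the error correction at arbitrary depth and the lower bound for general latent laws of extensive rank are new.

\section{Weighted PCA exposes the neighbours of a known atom}

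We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. Let $\Sigma=\Cov(x)$. Let $T(y)$ be the fourth cumulant of $y\cdot x$, and $T[\cdot,\cdot,\cdot,\cdot]$ the associated symmetric four-linear form. Gaussian noise does not contribute to $T$, so for paired latents
\begin{equation}\label{eq:T}
T(y)=q(A^\top y),\qquad q(c)=\sum_{i,j}K_{ij}c_i^2c_j^2 .
\end{equation}
For a unit vector $w$, consider the matrix
\begin{equation}
H(w)=3T[w,w,\cdot,\cdot]=3\Big(\E[(w\cdot x)^2xx^\top]-(w^\top\Sigma w)\Sigma-2\Sigma ww^\top\Sigma\Big).
\end{equation}
Up to the factor $3$, this is the covariance weighted by the energy along $w$, minus its Gaussian prediction. For orthonormal atoms,
\[
H(a_i)=\sum_jK_{ij}a_ja_j^\top+2K_{ii}a_ia_i^\top .
\]
The neighbours of $i$ therefore appear as spikes of $H(a_i)$.

We define $\hat H(w)$ by the same formula, with empirical averages in place of expectations and with the weight $(w\cdot x)^2$ replaced by $\min\{(w\cdot x)^2,B\}$. The next lemma holds for all $w$ at once, so one dataset can serve every step (proof in Appendix~\ref{app:uniform}).

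\begin{lemma}[Uniform estimation]\label{lem:uniform}
Let $x$ be centered, with $\E\exp((v\cdot x)^2/L^2)\le2$ for all unit $v$. There are constants $C_1,C_2$ depending only on $L$ such that the following holds. Let $0<\eta\le1/2$, $B=C_1\log(1/\eta)$ and $n\ge C_2d\,\eta^{-2}\log^3(1/\eta)$. With probability at least $1-e^{-d}$,
\begin{equation}\label{eq:event}
\sup_{|w|=1}\|\hat H(w)-H(w)\|\le\eta
\qquad\text{and}\qquad
\|\hat\Sigma-\Sigma\|\le C_2\sqrt{\tfrac dn\log\tfrac nd}\,.
\end{equation}
\end{lemma}

\paragraph{The case of two latents.}
Consider the spiked cumulant model with orthonormal spikes $u,v$ and uncorrelated sub-Gaussian latents. The compression of $H(u)$ to $u^\perp$ equals
\[
\frac{3\Cov(\lambda^2,\nu^2)}{1+\E\nu^2}\,vv^\top .
\]
PCA estimates $u$, and $H$ is Lipschitz on the sphere. By Lemma~\ref{lem:uniform} and the Davis--Kahan theorem, a second PCA recovers $v$ to any fixed accuracy from $O(d)$ samples whenever $\Cov(\lambda^2,\nu^2)\ne0$. This covers the example $\nu=|\lambda|\xi$ of \cite{source}. The argument multiplies the error by a constant, so it cannot simply be repeated $d$ times.

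\section{With a seed: recovery of the whole component}

Fix $L\ge1$, $\gamma\in(0,1]$ and an accuracy parameter $\eta>0$. We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $\E\exp((v\cdot x)^2/L^2)\le2$ for all unit $v$. Moreover $\|A\|\le L$, and $|a_i\cdot a_j|\le\eta$ for $i\ne j$.
\item The latents are paired, and $\sum_j|K_{ij}|\le L$ for all $i$.
\item Let $\mathcal V$ consist of $1$ and the indices joined to it by a path of nonzero entries of $K$. Every permutation $\pi\ne\mathrm{id}$ that moves at most four indices, all in $\mathcal V$, satisfies $\max_{k,l}|K_{\pi(k)\pi(l)}-K_{kl}|\ge\gamma$.
\end{enumerate}
A \emph{seed} is a unit vector $w_0$ with $|a_1\cdot w_0|\ge\gamma$ and $|a_j\cdot w_0|\le\eta$ for $j\ne1$. It may depend on the data. For instance, suppose that $a_1$ is the leading eigenvector of $\Sigma$, with a constant gap, and that $\gamma\le1/2$. By \eqref{eq:event}, the first empirical principal component is then a seed once $n/d$ is a large enough constant.

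\paragraph{The algorithm.}
Let $\theta=\gamma^3$, and let $R_u=I-2uu^\top$ be the reflection along a unit vector $u$. The constant $C_0=C_0(L,\gamma)$ is fixed in Appendix~\ref{app:step}. The algorithm starts with an empty list. It expands the seed, and then expands each listed vector once. To \emph{expand} $w$:
\begin{enumerate}
\item Set $w_*=0$ for the seed, and $w_*=w$ for a listed vector. Let $P=I-w_*w_*^\top$ and $\hat M=P\hat H(w)P$.
\item Let $E$ and $E'$ be spanned by the eigenvectors of $\hat M$ with eigenvalues at least $\theta/2$ and $\theta/8$ in absolute value, respectively. Let $V=E'+\R w_*$.
\item Take as \emph{candidates} an $\eta$-net of $\{u\in E+\R w_*:\ |u|=1,\ |u\cdot w_*|\le2\sqrt\eta\}$.
\item \emph{Accept} a candidate $u$ if, for every $v$ in an $\eta$-net of the unit sphere of $V$,
\begin{equation}\label{eq:test}
\|R_u\hat H(R_uv)R_u-\hat H(v)\|\le C_0\eta .
\end{equation}
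\item Add each accepted $u$ to the list in turn, unless $|u\cdot w'|>1/2$ for some listed $w'$.
\end{enumerate}

\begin{theorem}[Recovery at linear sample complexity]\label{thm:main}
There is a constant $C=C(L,\gamma)$ such that the following holds for every $0<\eta\le1/C$. Assume (A1)--(A3). Let $\mathcal C$ be the component of $1$ in the dependence graph, and suppose that $|\mathcal C|\ge2$ and
\[
n\ge C\,d\,\eta^{-2}\log^3(1/\eta).
\]
Then, with probability at least $1-e^{-d}$, the list produced from any seed has these two properties.
\begin{enumerate}[label=(\roman*)]
\item Each listed vector is within $C\eta$ of an atom, up to sign. Distinct listed vectors correspond to distinct atoms.
\item Every atom $a_i$ with $i\in\mathcal C$ is represented.
\end{enumerate}
The algorithm uses at most $p\,\eta^{-C}$ evaluations of $\hat H$ and eigendecompositions of $d\times d$ matrices.
\end{theorem}

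The full proof is in Appendix~\ref{app:upper}.

\begin{proof}[Idea of the proof]
Suppose that $w$ is at distance $\delta$ from $a_i$. Because the latents are paired, the first-order change in $H(w)$ has the form $a_ik^\top+ka_i^\top$. Projecting out $w$ removes it. Hence the bounded-dimensional space $E+\R w$ contains each neighbour of $i$ up to an error $O(\delta^2+\eta)$.

Eigenvalues alone do not locate the neighbours in this space, because edge weights may coincide. By \eqref{eq:T}, however, reflecting along an atom nearly preserves $T$, and \eqref{eq:test} tests this symmetry. Conversely, a further mirror composed with the mirror of an atom gives a rotation that preserves a quartic. This restricts the angle between the two to a multiple of $\pi/3$ or $\pi/4$. Three configurations other than the atoms remain, and (A3) excludes them. The new error is thus $O(\delta^2+\eta)$, and this recursion stays at $O(\eta)$.
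\end{proof}

\paragraph{About the assumptions.}
The conditions on $A$ hold for orthonormal atoms. They also hold with high probability for uniformly random atoms when $p/d$ is bounded and $d$ is large, so overcomplete dictionaries are covered. No latent needs to be sparse, and each may have a Gaussian marginal.

Some condition like (A3) is needed for identifiability. Suppose that the atoms are orthonormal, and that the law of $s$ is invariant under sign changes and under the exchange of $s_i$ and $s_j$. Rotating these two latents and their atoms by $45^\circ$ then gives another sign-invariant representation of the same data.

\paragraph{About the rate.}
The dependence on $d$ and $\eta$ is optimal up to the factor $\log^3(1/\eta)$, even for a bounded number of atoms. Take $z\sim\mathcal N(0,I)$. Let one atom range over $e^{cd}$ unit vectors that are orthogonal to the other atoms and have mutual distances of order $\eta$. Conditioning on $s$ shows that the Kullback--Leibler divergences per sample are $O(\eta^2)$. Fano's inequality then requires $n\gtrsim d/\eta^2$. Up to the logarithm, the whole component costs no more samples than one atom does.

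\section{Without a seed: a low-degree lower bound at extensive rank}

Let $s_\mu$ be independent copies of $s\in\R^d$, let $z_\mu\sim\mathcal N(0,I_d)$, and let $O,O_1,\dots,O_n$ be Haar distributed on $SO(d)$, all independent. We compare
\begin{equation}\label{eq:PQ}
\mathbb P:\ x_\mu=Os_\mu+z_\mu,
\qquad\qquad
\mathbb Q:\ x_\mu=O_\mu s_\mu+z_\mu .
\end{equation}
Under $\mathbb P$, the samples share a dictionary. Under $\mathbb Q$, they are independent and spherically symmetric, so there is no direction to find. A Gaussian null would be unsuitable here: with $d$ non-Gaussian latents, the norms $|x_\mu|$ alone can reject it.

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
Let $d\ge3$. Suppose that $s$ and $-s$ have the same law, that $\Cov(s)$ is a multiple of the identity, and that
\begin{equation}\label{eq:summable}
\max_{i_1}\sum_{i_2,\dots,i_b}|\kappa(s_{i_1},\dots,s_{i_b})|\le b^{Lb}\qquad\text{for all }b\ge4 .
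\end{equation}
There are $c,C>0$ depending only on $L$ such that, for every $n$ and every polynomial $f$ of degree at most $d^c$ in the entries of $x_1,\dots,x_n$,
\begin{equation}\label{eq:adv}
|\E_{\mathbb P}f|\le\exp\!\big(Cn^2/d^2\big)\,\big(\E_{\mathbb Q}f^2\big)^{1/2}.
\end{equation}
\end{theorem}

A statistic \emph{strongly separates} $\mathbb P$ and $\mathbb Q$ if its standard deviations under both are $o(|\E_{\mathbb P}f-\E_{\mathbb Q}f|)$. Applying \eqref{eq:adv} to $f-\E_{\mathbb Q}f$ rules this out whenever $n/d$ stays bounded. Such bounds are standard evidence of computational hardness \cite{KWB}, although they do not cover every polynomial-time algorithm. Any fixed positive noise level reduces to \eqref{eq:PQ} by rescaling. The full proof is in Appendix~\ref{app:lower}.

\begin{proof}[Idea of the proof]
We divide the moment generating function of $Os$ by its rotational average. This cancels the radial part of the fourth cumulant, which is large but carries no directional information. The problem reduces to the moments of an overlap $k(O)$ between two copies of the model. A decomposition into spherical harmonics shows that only the fourth cumulant contributes at order $1/d$. Its contribution has sub-Gaussian moments, so $nk(O)$ has fluctuations of order $n/d$.
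\end{proof}

\section{One spike decides between all and nothing}\label{sec:example}

Let $G$ be a graph on $\{1,\dots,d\}$ with degrees at most $\Delta$. For each sample, draw independent uniform signs $\zeta_e$ on the edges and independent standard Gaussians $g_0,\dots,g_d$. Set
\begin{equation}\label{eq:example}
s_i=\Big(1+\frac1{2\Delta}\sum_{e\ni i}\zeta_e\Big)^{1/2}g_i,
\qquad
x=Os+\sqrt\beta\,g_0\,a_1+z .
\end{equation}
Here $z\sim\mathcal N(0,I_d)$, and $O$ is a Haar rotation with columns $a_i$, common to all samples. Every correlation exponent is infinite. The covariance is $2I+\beta a_1a_1^\top$, so the population loss of a linear autoencoder depends on no atom other than $a_1$. The parameter $\beta$ changes no cumulant of order three or more.

\begin{corollary}\label{cor:dichotomy}
Fix $\Delta$. Suppose that the component $\mathcal C$ of vertex $1$ has at least two vertices, and no nontrivial automorphism that moves at most four vertices.
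\begin{enumerate}[label=(\alph*)]
\item Let $\beta>0$ and $\varepsilon>0$. There is $\alpha_0=\alpha_0(\Delta,\beta,\varepsilon)$ such that, if $n\ge\alpha_0d$, PCA followed by the algorithm above recovers every $a_i$ with $i\in\mathcal C$, up to sign and error $\varepsilon$, with probability at least $1-e^{-d}$.
\item Let $\beta=0$ and $n=O(d)$. No polynomial of degree $d^c$ strongly separates the data from their spherical version $\mathbb Q$. Here $c=c(\Delta)>0$.
\item Let $\beta\ge0$, $n=O(d)$ and $d-|\mathcal C|=\Omega(d)$, and reveal the atoms of $\mathcal C$. The projection of the data on the orthogonal complement of these atoms is independent of the projection on their span, and it satisfies the conclusion of (b).
\end{enumerate}
\end{corollary}

Long paths, long cycles and large square grids satisfy the hypothesis. For these graphs, (a) recovers all $d$ atoms.

\begin{proof}
Given the signs, $x$ is Gaussian with bounded covariance, so (A1) holds. Also
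\[
\log\E e^{t\cdot s}=\frac{|t|^2}2+\sum_{\{i,j\}\in G}\log\cosh\frac{t_i^2+t_j^2}{4\Delta}.
\]
Cauchy's estimates for the summands give \eqref{eq:summable} with $L=L(\Delta)$. The quartic term shows that the latents are paired, and that $K$ is $3/(4\Delta^2)$ times the sum of the degree and adjacency matrices. Hence (A2) and (A3) hold with $\gamma=1/(2\Delta^2)$, and the dependence graph is $G$.

For (a), absorb $\sqrt\beta g_0a_1$ into the noise. By \eqref{eq:event} and the Davis--Kahan theorem, the first principal component is a seed when $n/d$ is large, and Theorem~\ref{thm:main} applies. Part (b) is Theorem~\ref{thm:lower}. For (c), the latents inside and outside $\mathcal C$ are independent. Given the revealed atoms, the others form a Haar frame of the complement. Theorem~\ref{thm:lower} applies in dimension $d-|\mathcal C|$.
\end{proof}

The argument for (c) also applies to independent, symmetric, uniformly sub-Gaussian latents of equal variance. A spike on one of them leaves the other $d-1$ invisible in the same sense. Thus both the spike and the dependence are needed.

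\section{Conclusion}

The mechanism found in \cite{source} for two latents extends to dictionaries of extensive size, and to dependence that acts only through magnitudes. Under (A1)--(A3), recovery spreads from one seed through the dependence graph, with no loss of accuracy and no fresh samples. In the orthogonal model of Theorem~\ref{thm:lower}, low-degree polynomials cannot start this process without a spike.

Several questions remain. We do not determine the critical value of $n/d$, and the algorithm uses only fourth-order dependence. It is a spectral method with a search in bounded dimension, and we do not prove that gradient training of a wide autoencoder achieves the same result. The lower bound does not cover overcomplete dictionaries.

\begin{thebibliography}{99}\small
\bibitem{source} V.~Conde Mendes, L.~Bardone, C.~Koller, J.~Medina Moreira, V.~Erba, E.~Troiani, L.~Zdeborov\'a. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. ICML, 2026. arXiv:2602.10680.
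\bibitem{AY} A.~Auddy, M.~Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.}, 2025.
\bibitem{BCKO} J.~Barbier, F.~Camilli, J.~Ko, K.~Okajima. Phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. \emph{Phys. Rev. X}, 2025.
\bibitem{SWW} D.~Spielman, H.~Wang, J.~Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
\bibitem{Bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, V.~D.~Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.
\bibitem{BG} L.~Bardone, S.~Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. ICML, 2024.
\bibitem{SBGG} E.~Sz\'ekely, L.~Bardone, F.~Gerace, S.~Goldt. Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks. NeurIPS, 2024.
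\bibitem{SS} O.~Schwartz, E.~Simoncelli. Natural signal statistics and sensory gain control. \emph{Nature Neuroscience}, 2001.
\bibitem{Troiani} E.~Troiani, Y.~Dandi, L.~Defilippis, L.~Zdeborov\'a, B.~Loureiro, F.~Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.
\bibitem{DLB} A.~Damian, J.~D.~Lee, J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem{LM} H.~Latourelle-Vigeant, T.~Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.
\bibitem{HHI} A.~Hyv\"arinen, P.~Hoyer, M.~Inki. Topographic independent component analysis. \emph{Neural Computation}, 2001.
\bibitem{HH} A.~Hyv\"arinen, J.~Hurri. Blind separation of sources that have spatiotemporal variance dependencies. \emph{Signal Processing}, 2004.
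\bibitem{KM} M.~Kawanabe, K.-R.~M\"uller. Estimating functions for blind separation when sources have variance dependencies. \emph{JMLR}, 2005.
\bibitem{CS} J.-F.~Cardoso, A.~Souloumiac. Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F}, 1993.
\bibitem{GVX} N.~Goyal, S.~Vempala, Y.~Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.
\bibitem{TV} Y.~S.~Tan, R.~Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. arXiv:1704.01041, 2017.
\bibitem{KMSSZ} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun, L.~Zdeborov\'a. Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X}, 2012.
\bibitem{SW} T.~Schramm, A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{RSWY} C.~Rush, F.~Skerman, A.~Wein, D.~Yang. Is it easier to count communities than find them? ITCS, 2023.
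\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.
\bibitem{KWB} D.~Kunisky, A.~Wein, A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{AS} S.~Aida, D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1994.
\end{thebibliography}

\appendix

\section{Details and proofs for the recovery algorithm}\label{app:upper}

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $\gamma$, unless stated otherwise.

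\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Here the constants depend only on $L$. Let $\mathcal S$ be the class of sets $\{x:(w\cdot x)^2>t\}$ with $|w|=1$ and $t\in\R$. Each is a union of two half-spaces. By Sauer's lemma, $\mathcal S$ cuts at most $N=(en/(d+1))^{2(d+1)}$ subsets out of any $n$ points.

Fix a unit vector $v$. Put $Y_\mu=(v\cdot x_\mu)^2$ and
\[
Z=\sup_{S\in\mathcal S}\Big|\sum_\mu\big(1_S(x_\mu)Y_\mu-\E[1_S(x_\mu)Y_\mu]\big)\Big| .
\]
Symmetrize with random signs, condition on the data, and bound the maximum over the $N$ subsets by a sum. Since $\cosh(2\lambda1_SY)\le\cosh(2\lambda Y)$, this gives
\[
\E e^{\lambda Z}\le2N\big(\E\cosh(2\lambda Y_1)\big)^n\le2Ne^{C\lambda^2n}\qquad(0\le\lambda\le c).
\]
Let $\rho=\sqrt{(d/n)\log(n/d)}$. Apply Markov's inequality with $\lambda=\rho$, and take a union bound over a $1/4$-net of at most $9^d$ vectors $v$. With probability at least $1-e^{-d}$,
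\[
\sup_{S\in\mathcal S}\Big\|\frac1n\sum_\mu1_S(x_\mu)x_\mu x_\mu^\top-\E[1_S(x)xx^\top]\Big\|\le C\rho .
\]
Taking $t<0$ gives the bound on $\hat\Sigma$.

Next, $\min\{(w\cdot x)^2,B\}=\int_0^B1\{(w\cdot x)^2>t\}\,dt$, so the weighted average is within $CB\rho$ of its mean. The bias from clipping is at most
\[
\sup_{|v|=|w|=1}\E\big[((w\cdot x)^2-B)_+(v\cdot x)^2\big]\le Ce^{-cB}.
\]
Thus $\sup_w\|\hat H(w)-H(w)\|\le C((1+B)\rho+e^{-cB})$. This is at most $\eta$ if we choose first $C_1$ and then $C_2$ large enough. \qed

\subsection{Consequences of incoherence}

From now on, $\eta$ is small in terms of $L$ and $\gamma$. For a quartic form $F$, let $\|F\|=\max_{|y|=1}|F(y)|$. By polarization, $|F[y_1,\dots,y_4]|\le C\|F\|$ for unit vectors. We have $\|T\|\le C$.

Write $c^2$ for the coordinatewise square of a vector $c$. By (A2),
\begin{equation}\label{eq:qlin}
q[b,c,c,c]=\sum_kb_kc_k(Kc^2)_k,
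\qquad
|q[b,c,c,c]|\le L\|b\|_\infty|c|^3 .
\end{equation}
So $q$ is Lipschitz for the $\ell_\infty$ norm on Euclidean balls, with a constant independent of $p$.

\begin{lemma}\label{lem:basic}
For every index $j$:
\begin{enumerate}[label=(\alph*)]
\item $\|T\circ R_{a_j}-T\|\le C\eta$.
\item $|T[a_j,y,y,y]|\le C(|a_j\cdot y|+\eta)$ for every unit $y\in\R^d$.
\end{enumerate}
Moreover:
\begin{enumerate}[label=(\alph*),start=3]
\item $|T(Ay)-q(y)|\le Cm\eta$ for every unit $y\in\R^p$ with at most $m$ nonzero coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the vectors $A^\top R_{a_j}y$ and $R_{e_j}A^\top y$ have norm at most $L$, and differ by at most $2\eta$ in each coordinate. Also $q\circ R_{e_j}=q$. For (b), write $A^\top a_j=e_j+b$ with $\|b\|_\infty\le\eta$, and use \eqref{eq:qlin} with $c=A^\top y$. For (c), note that $\|A^\top Ay-y\|_\infty\le m\eta$ and $|A^\top Ay|\le L^2$.
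\end{proof}

\subsection{Sparse mirrors are close to coordinate vectors}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $I\subseteq I'$ be index sets with $|I|\le m$, and restrict $q$ to $\R^{I'}$. Suppose that every nontrivial permutation moving at most four indices, all in $I$, changes some entry of $(K_{kl})_{k,l\in I'}$ by at least $\gamma$. Let $c$ be a unit vector supported on $I$ with $\|q\circ R_c-q\|\le\tau$. Then $c$ is within $C\tau$ of $\pm e_j$ for some $j\in I$, where $C=C(m,L,\gamma)$.
\end{lemma}

\begin{proof}
We may assume that $\tau$ is small. For an orthogonal map $U$ of $\R^{I'}$, define its \emph{defect} as $\|q\circ U-q\|$. The defect is subadditive under products, is $4L$-Lipschitz in $U$, and vanishes on sign changes. The entries of $K$ are given by
\[
K_{kk}=q(e_k),\qquad K_{kl}=2q\Big(\frac{e_k+e_l}{\sqrt2}\Big)-\frac{q(e_k)+q(e_l)}2\quad(k\ne l).
\]
So each permutation in the hypothesis, with any signs, has defect at least $\gamma/3$.

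\textbf{Step 1 (possible coordinates).}
Fix $j\in I$ with $|c_j|<1$. Write $c=\cos\omega\,e_j+\sin\omega\,u$, where $u$ is a unit vector supported on $I\setminus\{j\}$. Let $X=ue_j^\top-e_ju^\top$. Then $R_cR_{e_j}=e^{2\omega X}$, so this rotation has defect at most $\tau$.

For unit $y$, the function $f(\phi)=q(e^{\phi X}y)$ is a trigonometric polynomial $\sum_{|k|\le4}f_ke^{\mathrm ik\phi}$. It satisfies $|f(\phi+2\omega)-f(\phi)|\le\tau$ for all $\phi$, and hence $2|\sin k\omega|\,|f_k|\le\tau$. Define the seminorm $N(Y)=\max_{|y|=1}|\nabla q(y)\cdot Yy|$. Bounding $f'(0)$ gives
\begin{equation}\label{eq:angle}
N(X)\min_{1\le k\le4}|\sin k\omega|\le10\tau .
\end{equation}

Choose $l$ with $|u_l|\ge m^{-1/2}$, and put $X'=e_le_j^\top-e_je_l^\top$. Then $X-R_{e_l}XR_{e_l}=2u_lX'$. Conjugation by $R_{e_l}$ preserves $N$, so $N(X')\le\sqrt m\,N(X)$. The rotation $e^{\pi X'/2}$ is a signed transposition, and its defect is at most $\frac\pi2N(X')$. Therefore $N(X)\ge2\gamma/(3\pi\sqrt m)$.

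By \eqref{eq:angle}, $\omega$ is within $C\tau$ of a multiple of $\pi/3$ or $\pi/4$. Thus every $c_j$ is within $C\tau$ of the set $\{0,\pm\frac12,\pm\frac1{\sqrt2},\pm1\}$.

\textbf{Step 2 (exceptional vectors).}
Round each coordinate of $c$ to this set, obtaining $r$ with $|r-c|\le C\tau$. Since $4|r|^2$ is an integer and $\tau$ is small, $|r|=1$. The defect of $R_r$ is at most $C\tau$. If $r$ is not a signed coordinate vector, then up to signs and labels one of three cases occurs.
\begin{itemize}
\item $r=(e_1+e_2)/\sqrt2$. Then $R_r$ is a signed transposition.
\item $r=(e_1+e_2)/2+e_3/\sqrt2$. Then $R_rR_{e_3}R_r$ is the reflection along $R_re_3=-(e_1+e_2)/\sqrt2$, which is a signed transposition.
\item $r=(e_1+e_2+e_3+e_4)/2$. Let $r'=R_{e_3}R_{e_4}r$, so that $R_{r'}$ has the same defect as $R_r$. Then $R_rR_{r'}$ is the permutation $(12)(34)$ with signs.
\end{itemize}
In each case, a nontrivial signed permutation of at most four indices in $I$ has defect at most $C\tau<\gamma/3$. This is a contradiction.
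\end{proof}

\subsection{Analysis of one expansion}\label{app:step}

\begin{proposition}\label{prop:step}
Assume (A1)--(A3) and \eqref{eq:event}. For suitable $C_0$ and $C_*$ depending only on $L$ and $\gamma$, the following holds. Suppose that the expanded vector $w$ satisfies one of these conditions:
\begin{itemize}
\item[(S)] $w$ is the seed, in which case we put $i=1$;
\item[(L)] $w$ is a listed vector within $\sqrt\eta/2$ of $\pm a_i$ for some $i\in\mathcal V$.
\end{itemize}
Then $\dim V\le C$. For each neighbour $j$ of $i$, some accepted candidate is within $C_*\eta$ of $a_j$. Every accepted candidate is within $C_*\eta$ of $\pm a_l$ for some $l\in\mathcal V$.
\end{proposition}

\begin{proof}
Changing the sign of an atom does not change $T$, so in case (L) we take $w$ close to $a_i$.

\textbf{Step 1 (the first-order error cancels).}
Differentiating \eqref{eq:T} twice gives $H(w)=A\,\Lambda(A^\top w)A^\top$, where
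\[
\Lambda(c)=\diag(Kc^2)+2\diag(c)K\diag(c),\qquad\|\Lambda(c)\|\le3L\|c\|_\infty^2 .
\]
Write $A^\top w=c_ie_i+h$ with $h_i=0$, and define $k_l=K_{il}h_l$. Then $|k|\le L\|h\|_\infty$ and
\begin{equation}\label{eq:split}
\Lambda(A^\top w)=c_i^2\Lambda(e_i)+2c_i(e_ik^\top+ke_i^\top)+\Lambda(h).
\end{equation}

In case (S), $\|h\|_\infty\le\eta$, so the last two terms are $O(\eta)$. For all $l$, set
\[
\tilde a_l=a_l,\qquad b_l=c_1^2\big(K_{1l}+2K_{11}1_{\{l=1\}}\big).
\]

In case (L), $\|h\|_\infty\le\eta+\sqrt\eta/2\le\sqrt\eta$, $c_i=1-O(\eta)$ and $|Pa_i|\le\sqrt\eta$. Multiply \eqref{eq:split} by $PA$ on the left and $A^\top P$ on the right. The middle term becomes $O(|Pa_i|\,|k|)=O(\eta)$. The last term is $O(\eta)$, and so is the contribution of the $(i,i)$ entry of $\Lambda(e_i)$. For $l\ne i$, set
\[
\tilde a_l=Pa_l,\qquad b_l=K_{il}.
\]

In both cases, with $l$ and $l'$ in the indicated range,
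\begin{equation}\label{eq:M}
\Big\|\hat M-\sum_lb_l\tilde a_l\tilde a_l^\top\Big\|\le C\eta,
\qquad\sum_l|b_l|\le3L,
\qquad|\tilde a_l\cdot\tilde a_{l'}-1_{\{l=l'\}}|\le2\eta .
\end{equation}
Moreover,
\begin{equation}\label{eq:atilde}
a_l=\tilde a_l+(a_l\cdot w_*)w_*,\qquad|a_l\cdot w_*|\le\sqrt\eta ,
\end{equation}
and $|b_j|\ge\theta$ for every neighbour $j$ of $i$.

\textbf{Step 2 (the eigenspaces).}
Let $J=\{l:|b_l|\ge\theta/4\}$. Then $J\subseteq\mathcal V$ and $|J|\le12L/\theta$. The sum in \eqref{eq:M} has nuclear norm at most $3L$. By Weyl's inequality, $\dim E'\le48L/\theta$, which bounds $\dim V$.

By \eqref{eq:M}, $|\hat M\tilde a_l-b_l\tilde a_l|\le C\eta$ for all $l$. Expanding $\tilde a_l$ in eigenvectors of $\hat M$ gives
\begin{equation}\label{eq:contain}
\operatorname{dist}(\tilde a_l,E)\le C\eta\ \text{ if }|b_l|\ge\theta,
\qquad
\operatorname{dist}(\tilde a_l,E')\le C\eta\ \text{ if }l\in J .
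\end{equation}

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{\tilde a_l:l\in J\}$. We claim that
\begin{equation}\label{eq:inside}
\sigma:=\sup_{v\in E,\ |v|\le1}|\Pi v|\le C\eta .
\end{equation}
The vectors $\tilde a_l$, $l\in J$, are a bounded number of nearly orthonormal approximate eigenvectors. Hence $\|\Pi\hat M(I-\Pi)\|\le C\eta$.

The nonzero eigenvalues of $\sum_{l\notin J}b_l\tilde a_l\tilde a_l^\top$ are eigenvalues of the matrix $(b_l\,\tilde a_l\cdot\tilde a_{l'})_{l,l'\notin J}$. Its absolute column sums are at most $\theta/4+6L\eta$. So $\|\Pi\hat M\Pi\|\le\theta/4+C\eta\le\theta/3$.

Any $v\in E$ with $|v|\le1$ equals $\hat Mv'$ for some $v'\in E$ with $|v'|\le2/\theta$. The last two bounds give $|\Pi v|\le\frac23\sigma+C\eta$, which proves \eqref{eq:inside}.

\textbf{Step 3 (neighbours are accepted).}
For a unit vector $u$, let $D_u=T\circ R_u-T$. Then
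\begin{equation}\label{eq:Du}
3D_u[v,v,\cdot,\cdot]=R_uH(R_uv)R_u-H(v).
\end{equation}
Let $j$ be a neighbour of $i$. By \eqref{eq:atilde} and \eqref{eq:contain}, $a_j$ is within $C\eta$ of $e+(a_j\cdot w_*)w_*$ for some $e\in E$. Since $E\perp w_*$, normalizing this vector gives a point of the candidate set. Thus some candidate $u$ has $|u-a_j|\le C\eta$.

By Lemma~\ref{lem:basic}(a), $\|D_u\|\le C\eta$. By \eqref{eq:event} and \eqref{eq:Du}, the left side of \eqref{eq:test} is then at most $C\eta$ for every unit $v$. We take $C_0$ to be this last constant, so $u$ is accepted.

\textbf{Step 4 (accepted candidates are global mirrors).}
Let $u$ be accepted. By the constraint $|u\cdot w_*|\le2\sqrt\eta$, \eqref{eq:inside} and \eqref{eq:atilde},
\[
u=\sum_{l\in J}t_la_l+t\,w_*+O(\eta),\qquad|t_l|\le2,\quad|t|\le C\sqrt\eta .
\]
In case (S), we take $t=0$. In case (L), $|t|\,|w-a_i|\le C\eta$. In both cases,
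\begin{equation}\label{eq:u}
u=\sum_{l\in J}t_la_l+t\,a_i+O(\eta).
\end{equation}

Let $y'\perp V$ with $|y'|\le1$. By \eqref{eq:atilde} and \eqref{eq:contain}, $|a_l\cdot y'|\le C\eta$ for $l\in J$. In case (L), also $|a_i\cdot y'|\le\sqrt\eta$, because $w\in V$. Lemma~\ref{lem:basic}(b) and \eqref{eq:u} now give
\begin{equation}\label{eq:outside}
|T[u,y',y',y']|\le C\eta .
\end{equation}

Since $u$ passes \eqref{eq:test}, equations \eqref{eq:event} and \eqref{eq:Du} give $\|D_u[v,v,\cdot,\cdot]\|\le C\eta$ on the net, and hence for all unit $v\in V$. Write an arbitrary unit vector as $y=v+y'$ with $v\in V$ and $y'\perp V$, and expand $D_u(y)$. The terms with at least two copies of $v$ are $O(\eta)$. Since $u\in V$, we have $R_uy'=y'$. The remaining terms therefore satisfy
\[
D_u(y')=0,\qquad D_u[v,y',y',y']=-2(u\cdot v)\,T[u,y',y',y'] .
\]
By \eqref{eq:outside}, $\|D_u\|\le C\eta$.

\textbf{Step 5 (mirrors are atoms).}
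Let $I=J\cup\{i\}\subseteq\mathcal V$. For each nontrivial permutation of at most four indices of $I$, choose an entry of $K$ that witnesses (A3). Let $I'$ consist of $I$ and the indices of these entries. Then $|I'|\le C$.

The Gram matrix of $(a_l)_{l\in I'}$ is within $C\eta$ of the identity. By polar decomposition, there is an isometry $U:\R^{I'}\to\R^d$ within $C\eta$ of the restriction of $A$. Lemma~\ref{lem:basic}(c) gives $\|T\circ U-q\|\le C\eta$ on $\R^{I'}$. By \eqref{eq:u}, $|u-Uc|\le C\eta$ for some unit vector $c$ supported on $I$.

Since $R_{Uc}U=UR_c$, Step~4 yields $\|q\circ R_c-q\|\le C\eta$ on $\R^{I'}$. By Lemma~\ref{lem:rigid}, $c$ is within $C\eta$ of $\pm e_l$ for some $l\in I$. Hence $u$ is within $C_*\eta$ of $\pm a_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event \eqref{eq:event}. Take $\eta$ so small that $C_*\eta\le\sqrt\eta/2$ and $(1+2C_*)\eta<1/2$.

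We show by induction on the expansions that every accepted vector is within $C_*\eta$ of $\pm a_l$ for some $l\in\mathcal V$. For the seed, this is case (S) of Proposition~\ref{prop:step}. Every later expansion starts from an accepted vector, so case (L) applies and gives the same bound $C_*\eta$.

Two accepted vectors therefore have inner product above $1/2$ in absolute value exactly when they represent the same atom. This proves (i), and shows that there are at most $p+1$ expansions. Each expansion uses nets with at most $\eta^{-C}$ points, since $\dim V\le C$.

Expanding the seed lists every neighbour of $1$, and there is at least one. Whenever an atom is listed, its expansion ensures that all its neighbours are listed. So every atom of $\mathcal C$ is listed, including $a_1$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants depend only on $L$. The norm of a tensor is its Frobenius norm, and $\|\cdot\|_m$ is the $L^m$ norm for Haar measure. Rotations act on tensors in each index. Let $D=\lfloor d^c\rfloor$, with $c$ small.

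\subsection{Facts about the rotation group}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item The symmetric tensors of order $\ell$ form the orthogonal sum, over $0\le r\le\ell/2$, of the spaces $\{\Sym(Y\otimes I^{\otimes r})\}$, where $Y$ is symmetric and traceless of order $j=\ell-2r$. Each is a copy of the absolutely irreducible representation $\mathcal H_j$ on spherical harmonics of degree $j$, and $\dim\mathcal H_j\ge(d-1)^j/j!$. By Schur orthogonality, $\E\langle v,Ov\rangle^2=\|v\|^4/\dim\mathcal H_j$ for $v$ in such a space.

\item In the metric for which the matrices $e_ae_b^\top-e_be_a^\top$, $a<b$, are orthonormal, $SO(d)$ has Ricci curvature $(d-2)/2$ \cite{Meckes}. A matrix coefficient $h$ of $\mathcal H_j$ is an eigenfunction of the Laplacian with eigenvalue $-j(j+d-2)$. The Bakry--\'Emery hypercontractivity theorem \cite{BGL} gives, for $m\ge2$ and $j\le d-2$,
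\[
\|h\|_m\le(m-1)^{j(j+d-2)/(d-2)}\|h\|_2\le m^{2j}\|h\|_2 .
\]

\item The corresponding logarithmic Sobolev inequality implies \cite{AS} that
\[
\|h-\E h\|_m\le C\sqrt{m/d}\;\big\|\,|\nabla h|\,\big\|_m
\]
for Lipschitz $h$ and $m\ge2$. Here $\nabla h$ may be taken to be the Euclidean gradient of an extension of $h$ to all matrices.
\end{enumerate}

For a symmetric tensor $W$ of order $\ell$, let $W^{(r)}$ be its component in the $r$-th space of (F1). Let $\tr^rW$ be its contraction over $r$ pairs of indices. Then
\begin{equation}\label{eq:harm}
\|W^{(r)}\|^2\le\ell!\,d^{-r}\,\|\tr^rW\|^2 .
\end{equation}
To see this, note that $\langle W,\Sym(Y\otimes I^{\otimes r})\rangle=\langle\tr^rW,Y\rangle$. Also, $\|\Sym(Y\otimes I^{\otimes r})\|^2$ is an average of $\ell!$ contractions. Each contraction is either zero or a power of $d$ times $\|Y\|^2$, and one of them equals $d^r\|Y\|^2$. So the average is at least $d^r\|Y\|^2/\ell!$.

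\subsection{Reduction to generating functions}

For a polynomial $F(t)=\sum_\alpha F_\alpha t^\alpha$, set $\|F\|_*^2=\sum_\alpha\alpha!\,F_\alpha^2$. If $F=\langle W,t^{\otimes\ell}\rangle/\ell!$ with $W$ symmetric, then $\|F\|_*^2=\|W\|^2/\ell!$. In particular, this norm is rotation invariant. Symmetrization is a contraction, so for homogeneous $F,F'$ of degrees $j,\ell$,
\begin{equation}\label{eq:product}
\|FF'\|_*^2\le\binom{j+\ell}{\ell}\|F\|_*^2\|F'\|_*^2 .
\end{equation}
A superscript $\le D$ denotes truncation to degree $D$.

Let $M_O(t)=\E_se^{t\cdot Os}$ and $\bar M=\E_OM_O$, both as formal power series. For $f$ of degree at most $D$, let $\tilde f=\prod_\mu\bar M(\partial_\mu)f$, where $\partial_\mu$ acts on the $\mu$-th sample. By Taylor's formula, $\tilde f(z)=\E_{\mathbb Q}[f\mid z]$, where $z=(z_1,\dots,z_n)$. Jensen's inequality and the Hermite expansion give
\[
\E_{\mathbb Q}f^2\ge\E\tilde f(z)^2=\sum_\alpha\frac{(\E\,\partial^\alpha\tilde f(z))^2}{\alpha!}.
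\]
In the same way, $\E_{\mathbb P}f=\E[\Phi(\partial)\tilde f(z)]$ with $\Phi=\E_O\prod_\mu(M_O/\bar M)(t_\mu)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\E_{\mathbb P}f|\le\|\Phi^{\le D}\|_*\,(\E_{\mathbb Q}f^2)^{1/2}.
\end{equation}

Let $\kappa_b$ be the $b$-th cumulant tensor of $s$, which vanishes for odd $b$. Put $\kappa_4'=\kappa_4-\E_O[O\kappa_4]$, and $\kappa_b'=\kappa_b$ for $b\ge6$. Then $\tr^2\kappa_4'=0$. Since $|\tr^2\kappa_4|\le Cd$, the subtracted tensor is $O(1/d)$ times $\Sym(I\otimes I)$. Hence the tensors $\kappa_b'$ satisfy the bound \eqref{eq:summable}, with a larger $L$. Define
\[
\Psi(t)=\exp\Big(\sum_{b\ge4\text{ even}}\frac{\langle\kappa_b',t^{\otimes b}\rangle}{b!}\Big)
=1+\sum_{\ell\ge4\text{ even}}\frac{\langle W_\ell,t^{\otimes\ell}\rangle}{\ell!},
\]
and let $\Psi_O(t)=\Psi(O^\top t)$ and $\bar\Psi=\E_O\Psi_O$. Since $\Cov(s)$ is scalar, $M_O$ and $\Psi_O$ differ by a radial factor that does not depend on $O$. Therefore
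\begin{equation}\label{eq:ratio}
M_O/\bar M=1+(\Psi_O-\bar\Psi)/\bar\Psi .
\end{equation}
If $D<4$, then $\Phi^{\le D}=1$ and \eqref{eq:CS} finishes the proof. So we assume $D\ge4$, which makes $d$ large. Below, $\ell$ is always even.

\subsection{Contractions of the cumulants}

\begin{lemma}\label{lem:trace}
For $\ell\ge4$,
\[
d^{-\ell/2}\|\tr^rW_\ell\|^2\le
\begin{cases}
\ell^{C\ell}\,d^{-\ell/6}&\text{if }r=\ell/2,\\
\ell^{C\ell}\,d^{-\ell/6-1/3}&\text{if }r<\ell/2.
\end{cases}
\]
\end{lemma}

\begin{proof}
By the moment--cumulant formula, $W_\ell$ is a sum over at most $\ell^\ell$ partitions of its index positions into even blocks of size at least four. Each term is a tensor product of the $\kappa_b'$. Fix one term. View its blocks as vertices and the $r$ contractions as edges. The contracted tensor factorizes over the connected components of this graph. Call a component \emph{closed} if all its indices are contracted, and \emph{open} otherwise.

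Consider a component whose block sizes sum to $b$. Fix the value of one of its indices, and sum the product of absolute values over all the others. This sum is at most $\ell^{Cb}$. Indeed, dropping the equality constraints on the edges outside a spanning tree can only increase it. We can then sum over the blocks from the leaves inward, using \eqref{eq:summable}.

A closed component therefore has squared value at most $\ell^{Cb}d^2$. It vanishes if $b=4$, because $\tr^2\kappa_4'=0$. For $b\ge6$, we have $2-b/2\le-b/6$.

An open component is a tensor with entries at most $\ell^{Cb}$ and absolute sum at most $\ell^{Cb}d$. Its squared norm is thus at most $\ell^{Cb}d$. For $b\ge4$, we have $1-b/2\le-b/6-1/3$.

The values of $b$ sum to $\ell$, and there is an open component when $r<\ell/2$. Multiplying over components and summing over partitions proves the lemma.
\end{proof}

\subsection{Moments of the overlap}

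Define
\[
k(O)=\big\langle(\Psi-\bar\Psi)^{\le D},(\Psi_O-\bar\Psi)^{\le D}\big\rangle_*=\sum_{4\le\ell\le D}k_\ell(O),
\qquad
k_\ell(O)=\frac1{\ell!}\sum_{r<\ell/2}\langle W_\ell^{(r)},OW_\ell^{(r)}\rangle .
\]
Each $k_\ell$ has mean zero.

\begin{lemma}\label{lem:moments}
For $2\le m\le D$, we have $\|k\|_m\le C\sqrt m/d$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (orders six and above).}
By (F1), (F2), \eqref{eq:harm} and Lemma~\ref{lem:trace},
\[
\|k_\ell\|_m\le D^{C\ell}\sum_{r<\ell/2}d^{-(\ell-2r)/2}\,d^{-r}\,\|\tr^rW_\ell\|^2\le D^{C\ell}d^{-\ell/6-1/3}.
\]
For small $c$, the sum over $6\le\ell\le D$ is at most $2D^{6C}d^{-4/3}\le2/d$.

\textbf{Step 2 (order four).}
We have $k_4(O)=\langle\kappa_4',O\kappa_4'\rangle/24$. Let $S_{ij}=\sum_{k,l}|(\kappa_4')_{ijkl}|$. This matrix is symmetric with bounded row sums, so its operator norm is at most $C$. Differentiate $k_4$, and bound each product of three entries of $O$ by the mean of their absolute cubes. By symmetry of $\kappa_4'$,
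\[
\Big|\frac{\partial k_4}{\partial O_{ia}}\Big|\le\sum_{j,b}S_{ij}\,|O_{jb}|^3\,S_{ba}.
\]
Hence $|\nabla k_4|\le Ch(O)^3$, where $h(O)=(\sum_{j,b}O_{jb}^6)^{1/6}$.

Since $\E O_{11}^6\le15/d^3$, we have $\E h\le(15/d)^{1/6}$. The function $h$ is $1$-Lipschitz for the Frobenius norm. As $m\le d^{2/3}$, (F3) gives
\[
\|h\|_{3m}\le Cd^{-1/6}+C\sqrt{m/d}\le Cd^{-1/6}.
\]
Thus $\|\,|\nabla k_4|\,\|_m\le Cd^{-1/2}$. A second use of (F3) gives $\|k_4\|_m\le C\sqrt m/d$.
\end{proof}

\subsection{Summation over the samples}

The degree-$\ell$ part of $\bar\Psi$ corresponds to the tensor $W_\ell^{(\ell/2)}$. By \eqref{eq:harm} and Lemma~\ref{lem:trace}, its norm is at most $\ell^{C\ell}d^{-\ell/12}$. Consider polynomials modulo terms of degree above $D$. By \eqref{eq:product}, multiplication by $\bar\Psi-1$ on this algebra has operator norm at most
\[
\sum_{4\le\ell\le D}\big(D^Cd^{-1/12}\big)^\ell\le\frac12 ,
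\]
provided $c$ is small. So multiplication by $1/\bar\Psi$ has operator norm at most $2$.

Insert \eqref{eq:ratio} into $\Phi$, and expand the product over subsets of the samples. The series $(\Psi_O-\bar\Psi)/\bar\Psi$ has no constant term. Hence different subsets give orthogonal terms, and only subsets of size $m\le D$ contribute to $\Phi^{\le D}$. Truncating each factor at degree $D$, instead of truncating the product, can only increase the norm. Therefore
\[
\|\Phi^{\le D}\|_*^2
\le\sum_{m=0}^D\binom nm4^m\Big\|\E_O\big((\Psi_O-\bar\Psi)^{\le D}\big)^{\otimes m}\Big\|_*^2
=\sum_{m=0}^D\binom nm4^m\,\E\,k(O)^m .
\]
The term $m=1$ vanishes. Apply Lemma~\ref{lem:moments} and the bound $m^m\le e^mm!$. With $y=Cn/d$, we obtain
\[
\|\Phi^{\le D}\|_*^2\le1+\sum_{m\ge2}\frac{y^m}{\sqrt{m!}}\le1+\big(e^{2y^2}-1-2y^2\big)^{1/2}\le e^{2y^2}.
\]
The middle inequality is Cauchy--Schwarz with weights $2^{-m}$. The last uses $e^a-1-a\le(e^a-1)^2$ for $a\ge0$. Together with \eqref{eq:CS}, this proves \eqref{eq:adv}. \qed

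\end{document}
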